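# Robust Economic Dispatch with an Uncertainty Budget on Every Time Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scheduling a finite-state generator against uncertain demand is a robust shortest-path problem on a time-expanded graph. Existing polynomial algorithms allow one budget on the deviation of the demand, or a fixed number of budgets. We allow an arbitrary budget on every window of consecutive time steps. For every such uncertainty set and every generator model, we compute a $(1+\varepsilon)$-optimal schedule in time $N^{O(1/\varepsilon)}$, where $N$ is the input length. The result covers linear tariffs, and convex tariffs when the budgets count demand spikes. The exponent is essentially optimal: under the Exponential Time Hypothesis, it cannot be lowered to $O(\varepsilon^{\delta-1})$ for any $\delta>0$. If the windows are nested or disjoint, or the budget is a concave function of the window length, the same algorithm is exact and strongly polynomial. In contrast, allowing one spike per sliding window already makes exact solution strongly NP-hard. The main tool is a decomposition of the worst-case cost into a hierarchy of step functions with $O(1/\varepsilon)$ steps each, regardless of how many budgets overlap.

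## 1. Introduction

A micro gas turbine has start-up sequences, cool-down periods and forbidden speeds. Rist et al. [1] described these restrictions by a discrete state space, which turns economic dispatch (ED) into a shortest-path problem. Sharf, Romm, Palman, Zelazo and Cukurel [2] made the demand uncertain, and asked how the choice of uncertainty set affects tractability. They solved two cases: a box, and the sum of a box and a weighted $\ell^1$ ball. Here we answer their question for all uncertainty sets defined by budgets on time windows.

### 1.1 Demand Spikes and Time Windows

A single budget limits the total deviation from the forecast, but does not limit how that deviation is concentrated in time. A budget large enough for a whole day can be spent entirely in its most expensive hour. Several standard models exclude this behavior:

i) Separate budgets are imposed on each hour, shift and day, or on each initial part of the horizon, as in inventory control [3].

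ii) The deviation over any $n$ consecutive steps is at most $\sigma+\lambda n$. This is the token-bucket model of network traffic [4].

iii) The deviation over $n$ consecutive steps is at most $\Gamma\sqrt n$. Bounds of this type are used in robust queueing [5].

iv) Any $L$ consecutive steps contain at most $\Gamma$ spikes, as in weakly hard real-time systems [6].

Budgets can also be read from data, by recording the largest past deviation in each window. In that case they need not follow any pattern.

### 1.2 Shortest Paths with Many Budgets

A horizon of $T$ steps has about $T^2/2$ windows. The usual approach to budgeted uncertainty enumerates dual multipliers, and its running time is exponential in the number of budgets. A chronological dynamic program has the same difficulty, since it must remember the multipliers of all windows containing the current time. These windows can occur at many scales and overlap arbitrarily.

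### 1.3 Contributions

We prove three results.

1. For arbitrary window budgets, robust ED has a deterministic approximation scheme with running time $N^{O(1/\varepsilon)}$. Its error is at most $\varepsilon$ times the difference between the robust and the nominal optimum (Theorem 3).
2. The problem is strongly NP-hard, and under the Exponential Time Hypothesis (ETH) the exponent must be $\varepsilon^{-1+o(1)}$ (Theorem 4). Without contiguity of the budgets, no approximation scheme exists unless P = NP (Remark 1).
3. For submodular budgets, which include models i)–iii), the problem is solved exactly in $O(|\mathcal V|^3|\mathcal E|)$ operations (Theorem 1). Model iv) is strongly NP-hard even for $\Gamma=1$ (Proposition 2).

To our knowledge, this is the first approximation scheme for robust shortest paths that allows an unbounded number of arbitrarily overlapping window budgets. It applies to any finite-horizon control problem with a finite state space and costs of the form given below.

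Section 2 sets up the model and reviews earlier work. Section 3 contains the algorithms and the lower bound. Section 4 applies them to models i)–iv).

**Preliminaries.** The horizon consists of *slots* $1,\dots,T$, separated by *instants* $0,\dots,T$. A *window* is a set $(l,r]=\{l+1,\dots,r\}$. Its *ends* are $l,r$, and its *interior instants* are those with $l<p<r$. A vector $f$ on a window is extended by zero outside it. For an interior instant $p$ we write $\Delta f(p)=f_{p+1}-f_p$, and call $p$ a *jump* if $\Delta f(p)\neq0$. The indicator vector of $I$ is $\mathbf 1_I$. Inequalities, absolute values and the positive part $f^+$ are entrywise. ETH [7] asserts that 3-SAT on $n$ variables cannot be solved in time $2^{o(n)}$.

## 2. Dispatch Graphs, Window Budgets, and Robust Paths

### 2.1 Economic Dispatch on a Layered Graph

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph with layers $\mathcal V_0=\{s\},\mathcal V_1,\dots,\mathcal V_T=\{q\}$. The edges of slot $t$ go from $\mathcal V_{t-1}$ to $\mathcal V_t$, and may be parallel. Vertices are states of the generator, edges are permitted transitions, and a schedule is a path from $s$ to $q$. We assume that a schedule exists. An edge $e$ of slot $t$ costs $w_e(z_t)$, where $z_t$ is the scaled deviation of the demand in that slot and $w_e$ is nondecreasing.

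The model of [2] has this form. The cost of a transition there is a constant plus a power term and a heat term for each time step it occupies. We give each time step two consecutive slots, one for power and one for heat, and subdivide the transitions accordingly. Power and heat then share their budgets, as they do in [2]. If only one demand is uncertain, one slot per time step suffices.

### 2.2 Window Budgets

Let $\mathcal I$ be any family of windows covering the horizon, with rational budgets $b_I\ge0$. The uncertainty set is

$$
\mathcal W=\Big\{z\in\mathbb R_+^T:\ \sum_{t\in I}z_t\le b_I\ \text{ for all }I\in\mathcal I\Big\}.
$$

Since costs are nondecreasing, placing the budgets on $|z_t|$ instead gives the same worst case. Define

$$
h(f)=\max_{z\in\mathcal W}\sum_t f_tz_t .
$$

We work with costs $w_e(z)=c_e+a_ez$, where the *nominal cost* $c_e$ and the *exposure* $a_e\geq 0$ are rational. For a path $P$, let $c(P)$ be its total nominal cost and $a(P)\in\mathbb R_+^T$ its vector of exposures. The robust ED problem is

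$$
Z^\star=\min_P Z(P),\qquad Z(P)=c(P)+h(a(P)). \tag{1}
$$

We write $Z_0=\min_Pc(P)$ for the nominal optimum and $N$ for the bit length of the input.

Linear tariffs give (1) directly. Convex tariffs do so when the budgets count spikes.

**Proposition 1.** *Suppose that the budgets are integers, $\mathcal W\subseteq[0,1]^T$, and each $w_e$ is convex and nondecreasing on $[0,1]$. Then the worst-case cost of every path equals $Z(P)$, with $c_e=w_e(0)$ and $a_e=w_e(1)-w_e(0)$.*

*Proof.* The cost of a path is convex in $z$, so it is maximized at a vertex of $\mathcal W$. A 0/1 matrix whose ones are consecutive in each row is totally unimodular [8]. Hence all vertices lie in $\{0,1\}^T$, where $w_e(z_t)=c_e+a_ez_t$. ∎

**Example 1.** For the mixed set of [2], move the forecast to the top corner of the box and normalize the $\ell^1$ ball. What remains is the single budget $b_{(0,T]}=1$, so $h(a)=\max_ta_t$. The intersection of a box and an $\ell^1$ ball, which [2] sets aside because of its many extreme points, has $b_{\{t\}}=1$ for all $t$ and $b_{(0,T]}=\mu$.

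The function $h$ is nonnegative, monotone, subadditive and positively homogeneous, and $h(f)=h(f^+)$. Define the *capacity* of a window and the *distance* between two instants by

$$
\beta(J)=h(\mathbf 1_J),\qquad d(l,r)=d(r,l)=\beta((l,r]),\qquad d(p,p)=0 .
$$

Capacity is monotone under inclusion and subadditive, and $\beta(I)\le b_I$ for $I\in\mathcal I$.

**Lemma 1.** *If $f\ge0$ is supported on a window $J$, there are weights $y_I\ge0$ on the windows $I\subseteq J$ such that $\sum_Iy_I\mathbf 1_I\ge f$ and $\sum_Iy_I\beta(I)\le h(f)$.*

*Proof.* Linear programming duality gives

$$
h(f)=\min\Big\{\sum_{I\in\mathcal I}b_Iy_I:\ y\ge0,\ \sum_{I\in\mathcal I}y_I\mathbf 1_I\ge f\Big\}. \tag{2}
$$

In an optimal solution, replace each $I$ by $I\cap J$ and discard empty sets. ∎

### 2.3 Earlier Work on Robust Shortest Paths

Robust shortest path is NP-hard already for two scenarios [9]. For a box with one budget, Bertsimas and Sim [10] reduced it to linearly many nominal problems by enumerating a dual threshold. The algorithm of [2] also enumerates one threshold.

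The closest results concern several budgets. Poss [11] gave a polynomial algorithm for a fixed number of knapsack constraints on the uncertainty, with an exponent that grows with their number. Goerigk and Lendl [12] partition the uncertain parameters into regions with separate budgets. They obtain polynomial algorithms for a fixed number of regions, and hardness results when the number is unbounded. Yaman [13] treats a fixed number of nested or disjoint subsets. These reductions apply to general combinatorial problems. We remove the bound on the number of budgets by using the fact that the graph and the budgets share one time order.

Several of our tools are established. The exact algorithm uses uncrossing [14] and a recursion of the kind used for context-free path constraints [15]. The approximation scheme follows Arora's strategy [16] of analyzing a dynamic program through a random hierarchical partition, with random radii as in [17]. Replacing a profile by a function with few steps goes back to linear grouping [18] and to the quasi-polynomial scheme for unsplittable flow on a line [19]. The new ingredient is Theorem 2, which bounds the number of steps independently of the horizon and of the number of scales.

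## 3. Robust Economic Dispatch with Window Budgets

### 3.1 Certificates and a Dynamic Program

We bound $h(a)$ by building up $a$ through successive corrections on shorter and shorter windows.

**Definition 1.** Let $a\ge0$ be a vector on a window $J$. A *$K$-certificate* for $a$ on $J$ is a binary tree of windows such that:

- the root is $J$, the leaves are the slots of $J$, and each internal node is the disjoint union of its two children;
- each node $H$ has a label $g^H\in\mathbb R_+^H$ with fewer than $K$ jumps;
- the label of the leaf $\{t\}$ is $a_t$.

Its *cost from* $f\in\mathbb R_+^J$ is $\sum_H h(g^H-f^H)$. Here $f^J=f$, and for $H\neq J$, $f^H$ is the label of the parent of $H$ restricted to $H$. Unless stated otherwise, $J=(0,T]$ and $f=0$.

**Lemma 2.** *If a certificate for $a$ has cost $C$, then $h(a)\le C$, and $h(g^H)\le C$ for every node $H$.*

*Proof.* Telescoping from the root to each leaf gives $a=\sum_H(g^H-f^H)$. Likewise, $g^H\le\sum_{H'\supseteq H}(g^{H'}-f^{H'})^+$. Apply $h$ to both relations. ∎

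A path and its certificate can be optimized together. Fix a finite set $\Lambda\subset\mathbb R_+$ containing $0$, and let $S(J)$ be the set of vectors in $\Lambda^J$ with fewer than $K$ jumps. An empty minimum is $+\infty$.

> **Algorithm 1: Dispatch with window budgets**
>
> **Input:** An instance of (1), an integer $K$, and a set $\Lambda$.
> **Output:** A schedule $\widehat P$.
>
> 1. For each slot $t$, and all $u\in\mathcal V_{t-1}$, $v\in\mathcal V_t$, $f\in\Lambda$, set
> $$D(u,v,f)=\min_{e:u\to v}\big[c_e+\beta(\{t\})(a_e-f)^+\big].$$
> 2. For each longer window $J=(l,r]$, in order of increasing length, and all $u\in\mathcal V_l$, $v\in\mathcal V_r$, $f\in S(J)$, set
> $$D(u,v,f)=\min_{g\in S(J),\ l<p<r,\ x\in\mathcal V_p}\big[h(g-f)+D(u,x,g|_{(l,p]})+D(x,v,g|_{(p,r]})\big].$$
> 3. Trace back the minimizers of $D(s,q,0)$ and return the resulting path.

**Lemma 3.** *Let $P$ be a schedule. If $a(P)$ has a $K$-certificate of cost $C$ whose internal labels take values in $\Lambda$, then $Z(\widehat P)\le c(P)+C$.*

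*Proof.* By induction on the length of the window, $D(u,v,f)$ is the minimum of nominal cost plus certificate cost from $f$, over all paths from $u$ to $v$ and all such certificates for them. Thus $D(s,q,0)\le c(P)+C$. Lemma 2 gives $Z(\widehat P)\le D(s,q,0)$. ∎

### 3.2 Submodular Budgets

Two windows *cross* if they intersect and neither contains the other.

**Definition 2.** The budgets are *submodular* if, whenever $I,I'\in\mathcal I$ cross, both $I\cap I'$ and $I\cup I'$ belong to $\mathcal I$, and
$$b_{I\cap I'}+b_{I\cup I'}\le b_I+b_{I'}.$$

**Theorem 1.** *For submodular budgets, Algorithm 1 with $K=1$ and $\Lambda=\{0\}\cup\{a_e:e\in\mathcal E\}$ solves (1) exactly. It can be implemented with $O(|\mathcal V|^3|\mathcal E|)$ arithmetic operations.*

*Proof.* Let $a$ be the exposure vector of an optimal path. Take an optimal solution of (2) for $f=a$. Among all optimal solutions with the same total weight, choose $y$ to maximize $\sum_Iy_I|I|^2$.

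No two windows in the support of $y$ cross. Otherwise, move a small equal weight from both to their intersection and their union. This preserves the covering vector and the total weight, does not increase the cost, and strictly increases $\sum_Iy_I|I|^2$.

The support therefore extends to a binary tree of windows. Give each internal node $H$ the constant label $\sum_{I\supseteq H}y_I$. Every node $H$, including a leaf, contributes at most $y_H\beta(H)$ to the cost, where $y_H=0$ outside the support. We obtain a 1-certificate of cost at most $h(a)$.

Next we move the labels into $\Lambda$. Truncate them at $\max\Lambda$, which does not increase the cost. Draw one uniform $U\in(0,1)$. For consecutive elements $\lambda<\lambda'$ of $\Lambda$, round $x\in[\lambda,\lambda']$ up if $x>\lambda+U(\lambda'-\lambda)$, and down otherwise. This map fixes $\Lambda$, is monotone, and is unbiased. It therefore preserves each term $\beta(H)(g^H-f^H)^+$ in expectation. Some outcome has cost at most $h(a)$, and Lemma 3 proves optimality.

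For the running time, write the constraints of $\mathcal W$ in terms of the partial sums of $z$. They become difference constraints, so one all-pairs shortest-path computation gives all capacities in $O(T^3)$ operations. For each pair $u,v$, the minimization over $x$ takes $O(|\mathcal V||\Lambda|)$ operations for all $g$ together. Since $h(g-f)=\beta(J)(g-f)^+$, the minimization over $g$ takes $O(|\Lambda|)$ operations for all $f$ together, using prefix and suffix minima. ∎

### 3.3 Arbitrary Budgets

We now prove that $K=O(1/\varepsilon)$ suffices for all budgets. The proof uses a way to partition a window and a way to compress a label.

**Lemma 4 (Partition).** *Let $J$ be a window and $B>0$. There is a random partition of $J$ into windows, each of which is a single slot or has capacity at most $B/2$, with the following property. Every window $I\subseteq J$ with $\beta(I)\le B/4$ always meets at most three parts, and meets more than one part with probability at most $8\beta(I)/B$.*

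*Proof.* Make every slot of capacity greater than $B/4$ a separate part. The window $I$ contains no such slot, so it suffices to treat a maximal run $(l,r]$ of the remaining slots.

Put $n_0=l$. While $n_j<r$, let $n_{j+1}$ be the largest $p\le r$ with $d(n_j,p)\le B/4$. Then $n_{j+1}>n_j$, and we call $(n_j,n_{j+1}]$ block $j$. Draw $\theta$ uniformly from $[0,B/4]$. For every block $j$, split the run at the largest instant $p_j\le r$ with $d(n_j,p_j)\le\theta$. Since $n_j\le p_j\le n_{j+1}$, each nonempty part lies within two consecutive blocks, and so has capacity at most $B/2$.

The window $I=(x,x']$ meets at most two blocks. Otherwise it would contain a whole block and the next slot, giving $\beta(I)>B/4$. If $p_j$ is interior to $I$, then $I$ meets block $j$. Hence $I$ meets at most three parts. Moreover, if $p_j$ is interior to $I$ and $x''=\max\{x,n_j\}$, then

$$
d(n_j,x'')\le\theta<d(n_j,x')\le d(n_j,x'')+\beta(I).
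$$

This has probability at most $4\beta(I)/B$ for each of the two blocks. ∎

Let $J=(l,r]$, and let $A$ be either $\{l,r\}$ or a single interior instant. Write $d(p,A)=\min_{o\in A}d(p,o)$, and define the weighted variation

$$
\operatorname{Var}_A(f)=\sum_{l<p<r}|\Delta f(p)|\sqrt{d(p,A)} .
$$

We write $\operatorname{Var}_J$ when $A=\{l,r\}$. The square root will make the losses at different scales form a geometric series.

**Lemma 5 (Compression).** *Let $B>0$, $\beta(J)\le B$, and let $k$ be a positive integer. Let $f\in\mathbb R_+^J$ and $V=\operatorname{Var}_A(f)$. There is $g\in\mathbb R_+^J$ with fewer than $2k$ jumps such that:*

*(a) $\operatorname{Var}_A(g)\le V$.*

*(b) $h(|f-g|)\le2\sqrt B\,V/k$.*

*(c) $|f_t-g_t|\le 2V/(k\sqrt B)$ outside at most two subwindows of $J$, each of capacity at most $B/4$.*

*(d) If $A=\{p\}$, and $f$ is nondecreasing on $(l,p]$ and nonincreasing on $(p,r]$, then $g\le f$.*

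*Proof.* Split $J$ at an instant $p_0$ into two halves, one of which may be empty. If $A=\{p\}$, take $p_0=p$. Otherwise take the largest $p_0\in[l,r]$ with $d(l,p_0)\le d(p_0,r)$.

Each half has an *anchor* at one of its ends. The anchor is $p$ in the first case, and is $l$ for the left half and $r$ for the right half in the second. For an instant interior to a half, the distance to $A$ equals the distance to the anchor. We treat a half $(o,o']$ with anchor $o$; the other orientation is symmetric.

Give each interior instant $x$ the weight $|\Delta f(x)|\sqrt{d(o,x)}$, and let $V'$ be the total weight in this half. Scan from the left, and split at an instant as soon as the weight accumulated since the last split exceeds $V'/k$. This makes at most $k-1$ splits, and each resulting cell has interior weight at most $V'/k$. On each cell, let $g$ equal the value of $f$ in the cell's last slot. Counting both halves and $p_0$, the vector $g$ has at most $2k-1$ jumps.

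At a split $x$ followed by the cell $(x,x']$, we have $\Delta g(x)=\sum_{x\le j<x'}\Delta f(j)$. Jumps thus move only toward the anchor, and the weighted variation inside a half does not increase. At $p_0$, either the weight is zero or $g=f$ on both adjacent slots. This proves (a).

If the slot $t$ lies in the cell $(x,x']$, then $g_t-f_t=\sum_{t\le j<x'}\Delta f(j)$. Consequently,

$$
|f_t-g_t|\sqrt{d(o,t)}\le V'/k. \tag{3}
$$

Take $z\in\mathcal W$ and put $\zeta_t=z_{o+1}+\dots+z_t\le d(o,t)$, with $\zeta_o=0$. By (3),

$$
\sum_{o<t\le o'}z_t|f_t-g_t|
\le\frac{V'}k\sum_{t:\,z_t>0}\frac{z_t}{\sqrt{\zeta_t}}
\le\frac{2V'}k\sum_{o<t\le o'}\big(\sqrt{\zeta_t}-\sqrt{\zeta_{t-1}}\big)
\le\frac{2\sqrt B\,V'}k .
$$

Adding the two halves proves (b).

The slots of this half with $d(o,t)\le B/4$, if any, form a window of capacity at most $B/4$. On the other slots, (3) gives (c). Finally, $g_t$ is the value of $f$ at a slot at least as far from the anchor as $t$, which gives (d). ∎

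**Theorem 2.** *For arbitrary window budgets, every $a\in\mathbb R_+^T$, and every integer $k\ge4800$, there is an $8k$-certificate for $a$ of cost at most $(1+4800/k)\,h(a)$.*

*Proof.* Define

$$
\rho(x)=1+\frac{4800-4000\sqrt{\min\{x,1\}}}{k}\qquad(x\geq 0).
$$

Then $1+800/k\le\rho\le1+4800/k\le2$. We prove a stronger statement.

**Claim.** *Let $B>0$, and let $J$ be a single slot or a window with $\beta(J)\le B$. Let $f\in\mathbb R_+^J$, and let $y\ge0$ be weights on subwindows of $J$ with $f+\sum_Iy_I\mathbf 1_I\ge a$ on $J$. Then $a|_J$ has an $8k$-certificate on $J$ whose cost from $f$ is at most*

$$
\frac{100}{k}\sqrt B\,\operatorname{Var}_J(f)+\sum_Iy_I\,\beta(I)\,\rho\big(\beta(I)/B\big). \tag{4}
$$

The theorem follows by taking $J=(0,T]$, $f=0$, any positive $B\ge\beta(J)$, and $y$ from Lemma 1.

If $J=\{t\}$, the one-node certificate costs $\beta(J)(a_t-f_t)^+\le y_J\beta(J)$, which is at most (4). If $\beta(J)=0$, any tree with zero internal labels costs zero. These are the only cases when $B$ is smaller than every positive capacity. We may therefore assume the claim for $B/2$, and prove it for $B$ when $J$ has at least two slots.

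Partition $J$ by Lemma 4 into $J_1,\dots,J_m$, from left to right. Call a window $I\subseteq J$ *large* if $\beta(I)>B/4$. Call any other window *cut* if it meets more than one part, and *intact* otherwise. Let $Y_{\rm large}$ and $Y_{\rm cut}$ be the sums of $y_I\beta(I)$ over the first two classes. We pay for these two classes now, and pass the intact windows to the parts.

*Step 1: Large windows.* Put $F=f+\sum_{I\text{ large}}y_I\mathbf 1_I$ and $M_0=\sqrt B\operatorname{Var}_J(F)$. An indicator of a window has at most two jumps, and all distances in $J$ are at most $B$. Hence

$$
M_0\le\sqrt B\operatorname{Var}_J(f)+2B\sum_{I\text{ large}}y_I
\le\sqrt B\operatorname{Var}_J(f)+8Y_{\rm large}. \tag{5}
$$

Compress $F$ by Lemma 5, with $A$ the ends of $J$. Add the constant $2M_0/(kB)$ on $J$, and call the result $g^0$. By (a) and (b),

$$
\sqrt B\operatorname{Var}_J(g^0)\le M_0,\qquad h(g^0-f)\le Y_{\rm large}+4M_0/k. \tag{6}
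$$

The shortfall $\psi^0=(F-g^0)^+$ satisfies $h(\psi^0)\le2M_0/k$. By (c) and the added constant, it is supported on two windows of capacity at most $B/4$. It therefore meets at most six parts.

*Step 2: Cut windows.* For $1\le i<m$, let $p_i$ be the right end of $J_i$. Let $u^i$ be the sum of $y_I\mathbf 1_I$ over the cut windows whose first slot lies in $J_i$. Each of these has $p_i$ in its interior. Thus $u^i$ is nondecreasing before $p_i$ and nonincreasing after it. By Lemma 4, it is supported on $J_i\cup J_{i+1}\cup J_{i+2}$, where $J_{m+1}=\emptyset$.

Put $M_i=\sqrt B\operatorname{Var}_{\{p_i\}}(u^i)$. Both ends of each window $I$ in this sum are within distance $\beta(I)$ of $p_i$, so

$$
\sum_{i=1}^{m-1}M_i\le2\sum_{I\text{ cut}}y_I\sqrt{B\beta(I)}. \tag{7}
$$

Compress $u^i$ on $J$ with $A=\{p_i\}$ to obtain $g^i$. By (d), $0\le g^i\le u^i$, and hence

$$
\sum_{i=1}^{m-1}h(g^i)\le Y_{\rm cut}. \tag{8}
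$$

The shortfall $\psi^i=u^i-g^i$ satisfies $h(\psi^i)\le2M_i/k$. Both $g^i$ and $\psi^i$ are supported on the same three parts as $u^i$.

*Step 3: Recursion.* Write

$$
G=\sum_{i=0}^{m-1}g^i,\qquad \psi=\sum_{i=0}^{m-1}\psi^i,\qquad M=\sum_{i=0}^{m-1}M_i .
$$

By construction, $G+\psi+\sum_{I\text{ intact}}y_I\mathbf 1_I\ge a$ on $J$. Since each $\psi^i$ meets at most six parts,

$$
\sum_{j=1}^m h(\psi|_{J_j})\le6\sum_{i=0}^{m-1} h(\psi^i)\le12M/k. \tag{9}
$$

An instant interior to $J_j$ is at least as close to an end of $J_j$ as it is to any $p_i$ or to an end of $J$. Property (a) therefore gives

$$
\sum_{j=1}^m\operatorname{Var}_{J_j}(G|_{J_j})\le M/\sqrt B. \tag{10}
$$

Apply the claim to each $J_j$, with scale $B/2$ and initial vector $G|_{J_j}$. As weights, use those of the intact windows in $J_j$ together with a cover of $\psi|_{J_j}$ from Lemma 1. By (9), (10) and $\rho\le2$, the resulting certificates have total cost at most

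$$
\Big(\frac{100}{\sqrt2}+24\Big)\frac Mk+\sum_{I\text{ intact}}y_I\beta(I)\rho\big(2\beta(I)/B\big). \tag{11}
$$

*Step 4: Assembly.* Put $R_j=J_j\cup\dots\cup J_m$. For $j<m$, make $R_j$ a node with children $J_j$ and $R_{j+1}$, and with label
$$(g^0+g^1+\dots+g^j)|_{R_j}.$$
The parts $J_1,\dots,J_{m-1}$ and $R_m=J_m$ are the roots of the certificates from Step 3.

Among the summands of this label, only $g^0$ and the $g^i$ with $j-2\le i\le j$ can be nonzero on $R_j$. The label thus has fewer than $8k$ jumps. Since $g^i$ vanishes on $J_j$ for $i>j$, the label of the parent of $J_j$ restricts to $G|_{J_j}$, as Step 3 requires.

The new nodes cost at most $h(g^0-f)+\sum_{i\ge1}h(g^i)$. If $m=1$ there are no new nodes, and changing the initial vector from $g^0$ to $f$ adds at most $h(g^0-f)$, so the same bound holds. We now add (6), (8) and (11), and use $4+24+100/\sqrt2<100$. The certificate on $J$ costs at most

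$$
Y_{\rm large}+Y_{\rm cut}+\frac{100M}k+\sum_{I\text{ intact}}y_I\beta(I)\rho\big(2\beta(I)/B\big). \tag{12}
$$

*Step 5: Averaging.* Substitute (5) and (7) into (12). The vector $f$ contributes the first term of (4). A large window contributes $y_I\beta(I)(1+800/k)$, which is at most its term in (4).

For any other window, put $x=\beta(I)/B\le1/4$. It contributes $y_I\beta(I)\rho(2x)$ if intact, and $y_I\big[\beta(I)+(200/k)\sqrt{B\beta(I)}\big]$ if cut. It is cut with probability at most $8x$. Since $\rho\ge1$, its expected contribution is at most

$$
y_I\beta(I)\Big[\rho(2x)+\frac{1600\sqrt x}{k}\Big]\le y_I\beta(I)\rho(x),
$$

where we used $\rho(x)-\rho(2x)=4000(\sqrt2-1)\sqrt x/k$. The expectation of (12) is thus at most (4), so some partition achieves (4). ∎

It remains to restrict the labels to a small set of values that does not depend on the path.

**Theorem 3.** *For arbitrary window budgets and every $\varepsilon\in(0,1]$, a schedule $\widehat P$ with*

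$$
Z(\widehat P)\le\min_P\big[c(P)+(1+\varepsilon)h(a(P))\big]\le Z^\star+\varepsilon(Z^\star-Z_0)
$$

*can be computed deterministically in time $N^{O(1/\varepsilon)}$. In particular, $Z(\widehat P)\le(1+\varepsilon)Z^\star$ whenever $Z_0\ge0$.*

*Proof.* We may assume that $1/\varepsilon$ is an integer. We may also assume $1/\varepsilon\le N$, since otherwise all of the at most $2^N$ paths can be evaluated within the stated time.

Let $h_0$ be the smallest positive value of $a_e\beta(\{t\})$, over all slots $t$ and their edges $e$. If there is none, a nominal shortest path is optimal. Otherwise put

$$
\eta=\varepsilon/4,\qquad k=4800/\eta,\qquad \delta=\eta/T,\qquad \tau=\delta h_0/\beta((0,T]).
$$

Let $\Lambda$ consist of $0$ and the numbers $\tau(1+\delta)^i$, $i=0,1,\dots$, up to the first that is at least $a_{\max}=\max_ea_e$. Run Algorithm 1 with this $\Lambda$ and $K=8k$.

Fix a path $P$ and let $a=a(P)$. We have

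$$
\max_t a_t\beta(\{t\})\le h(a)\le\sum_ta_t\beta(\{t\}).
$$

If $h(a)=0$, zero internal labels give a certificate of cost zero. Otherwise $h(a)\ge h_0$. Take the certificate from Theorem 2 and truncate its labels at $a_{\max}$. This creates no jumps and does not increase the positive part of any difference. The cost is then some $C\le(1+\eta)h(a)$.

Round all internal labels up to $\Lambda$. This also creates no jumps, and raises an entry $x$ by at most $\delta x+\tau$. Raising the label of a parent cannot increase the term of its child. By Lemma 2, the term of each internal node $H$ grows by at most

$$
\delta h(g^H)+\tau\beta((0,T])\le\delta C+\delta h(a).
$$

There are $T-1$ internal nodes, so the new cost is at most
$$(1+\eta)C+\eta h(a)\le(1+\varepsilon)h(a).$$
Lemma 3 gives the first inequality of the theorem. The second holds because an optimal path $P^\star$ satisfies $h(a(P^\star))=Z^\star-c(P^\star)\le Z^\star-Z_0$.

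Both $|\Lambda|$ and the bit lengths of its elements are polynomial in $N$. Hence $|S(J)|\le(T|\Lambda|)^K=N^{O(1/\varepsilon)}$. Each evaluation of $h$ is a linear program of polynomial size, and the time bound follows. ∎

Randomness appears only in the analysis, since Algorithm 1 searches over all trees.

### 3.4 Discussion of the Exponent and of the Uncertainty Sets

We now show that the dependence on $\varepsilon$ is essentially unavoidable.

The hard instances in Theorem 4 and Proposition 2 have zero nominal costs, integer budgets, and $\mathcal W\subseteq[0,1]^T$. Every such instance is a dispatch problem in the model of [2]. Take the vertices as turbine states and the edges as controls, with no fuel or power cost. Let the edge $e$ produce $a_{\max}-a_e$ units of heat, let the heat demand be $a_{\max}z_t$, and buy missing heat at unit price. Then $w_e$ is convex, $w_e(0)=0$ and $w_e(1)=a_e$, so Proposition 1 applies.

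A *2-CSP* consists of variables over a finite alphabet and constraints on pairs of distinct variables. We use the following result of Guruswami, Lin, Ren, Sun and Wu [20, Theorem 1.2].

> Under ETH there is a constant $\gamma>0$ with the following property. Given a satisfiable 2-CSP with $k$ variables, $O(k)$ constraints and alphabet size $n$, finding an assignment that violates at most a $\gamma$ fraction of the constraints requires time $\Phi(k)\,n^{k^{1-o(1)}}$, for every computable function $\Phi$.

**Theorem 4.** *Problem (1) is strongly NP-hard. Under ETH, there is no $\delta\in(0,1)$ and no computable $\Phi$ for which a $(1+\varepsilon)$-optimal schedule can always be found in time*
$$\Phi(\lceil1/\varepsilon\rceil)\,N^{O(\varepsilon^{\delta-1})}.$$
*Both statements hold with zero nominal costs, integer budgets and $\mathcal W\subseteq[0,1]^T$.*

*Proof.* Take a 2-CSP with $m$ constraints and alphabet $\{1,\dots,n\}$, in which every constraint has a satisfying pair and every variable occurs in a constraint. For each constraint $j$ and each of its two variables $v$, create two *checks*, $(j,v,+)$ and $(j,v,-)$. There are $Q=4m$ checks.

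*Budgets.* Divide the horizon into $2Q$ segments of $n$ slots. Number the checks $1,\dots,Q$ so that those of each variable are consecutive. Choose a bijection $\pi:\{1,\dots,Q\}\to\{Q+1,\dots,2Q\}$ that maps the checks of each constraint to consecutive numbers. Check $i$ owns the segments $i$ and $\pi(i)$. Give each segment the budget 1. For each check $i$ and each $x\in\{1,\dots,n\}$, give the window

$$
I_{i,x}=\big((i-1)n+x,\ (\pi(i)-1)n+x\big]
$$

the budget $\pi(i)-i$.

*Schedules.* A schedule chooses a value for each variable, and then a satisfying pair for each constraint. For the check $i=(j,v,+)$, let $x_i$ be the value chosen for $v$, and let $x_i'$ be the value of $v$ in the pair chosen for $j$. For $i=(j,v,-)$, replace each of these two values $x$ by $n+1-x$. The exposure vector is

$$
a=\sum_{i=1}^Q\mathbf 1_{((i-1)n+x_i,\ (\pi(i)-1)n+x_i']}. \tag{13}
$$

In position $p$ of segment $i$ it equals $i-1+\mathbf 1[p>x_i]$. In position $p$ of segment $\pi(i)$ it equals $2Q-\pi(i)+\mathbf 1[p\le x_i']$. Thus each choice affects only the consecutive segments of its own variable or constraint. The graph is a series of bundles of parallel chains, with one bundle for each variable or constraint and one chain for each choice. Its size is polynomial in $mn$.

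*Upper bound.* A satisfying assignment gives a schedule with $x_i=x_i'$ for all $i$. Every window in (13) then has a budget, so

$$
Z^\star\le\sum_i(\pi(i)-i)=Q^2.
$$

*Lower bound.* Given any schedule $P$, let $z$ have a 1 in position $x_i'$ of both segments of check $i$, for every $i$, and zeros elsewhere. Each segment contains one spike. The window $I_{i,x}$ contains the $\pi(i)-i-1$ spikes of the intermediate segments and exactly one of the two spikes of check $i$. Hence $z\in\mathcal W$. Evaluating (13) at $z$ gives

$$
Z(P)\ge Q^2+\big|\{i:x_i'>x_i\}\big|.
$$

Suppose that the variable values chosen by $P$ violate constraint $j$. They then differ from the pair chosen for $j$ at some variable $v$, so one of the checks $(j,v,\pm)$ has $x_i'>x_i$. Therefore these values violate at most $Z(P)-Q^2$ constraints.

*Conclusion.* We have shown that $Z^\star\le Q^2$ exactly when the 2-CSP is satisfiable. Applying this to graph 3-coloring proves strong NP-hardness.

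Now let the 2-CSP be satisfiable with $m=O(k)$, and put $\varepsilon=\gamma/(16m)$. A $(1+\varepsilon)$-optimal schedule violates at most $\varepsilon Q^2=\gamma m$ constraints. The running time in the statement would produce one in time $\Phi'(k)\,n^{O(k^{1-\delta})}$ for a computable $\Phi'$, contradicting [20]. ∎

**Remark 1.** Contiguity of the budgets is essential to Theorem 3, in line with the hardness results of [12]. If budgets may be placed on disjoint pairs of arbitrary slots, there is no polynomial-time approximation scheme unless P = NP.

To see this, take a graph with $m$ edges, and let a schedule choose $x_v\in\{0,1\}$ for each vertex $v$. For each edge $uv$, create two pairs of slots, each with budget 1, and with exposures $(x_u,1-x_v)$ and $(1-x_u,x_v)$. Place the slots that depend on the same vertex consecutively. The worst-case cost is $2m$ minus the size of the cut defined by $x$. A maximum cut has at least $m/2$ edges, so a $(1+\varepsilon)$-optimal schedule gives a $(1-3\varepsilon)$-optimal cut. This is NP-hard to find for small constant $\varepsilon$ [21].

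## 4. Case Studies

We return to the models of Section 1.1. Both studies are analytical.

### 4.1 Nested and Concave Budgets

In model i), no two windows cross, so the budgets are submodular. In models ii) and iii), $b_I=\alpha(|I|)$ for a concave function $\alpha$. Concavity and the identity $|I\cap I'|+|I\cup I'|=|I|+|I'|$ give the inequality in Definition 2. Lowering the budgets of single slots preserves it, because a single slot crosses no window. Theorem 1 now gives the following.

**Corollary 1.** *Problem (1) is solvable exactly in $O(|\mathcal V|^3|\mathcal E|)$ operations for any family of nested or disjoint windows. The same holds when every window has the budget $\alpha(|I|)$ for a nonnegative concave $\alpha$, with arbitrary additional bounds on single slots.*

For linear tariffs, Corollary 1 also covers signed deviations $z_t\ge-\ell_t$ with upper budgets on their net sums. Translating $z$ by $\ell$ adds $\sum_{t\in I}\ell_t$ to each $b_I$, which preserves submodularity.

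### 4.2 Sliding Windows

Suppose that any hour contains at most one spike, and use the 15-second steps and 24-hour horizon of [2], with one uncertain demand. The smallest whole-day budget that contains this set allows 24 spikes. Consider two schedules. Leaving the turbine off has nominal cost 0, exposure 1 during one peak hour, and exposure 0 otherwise. Running it has nominal cost 23 and no exposure. The whole-day budget assigns the first schedule a worst-case cost of 24, and so selects the second, at cost 23. The true robust optimum is 1.

Keeping the windows can thus change the cost by a large factor. Theorem 3 approximates this model to any accuracy. Unlike the models of Section 4.1, it is hard to solve exactly.

**Proposition 2.** *Problem (1) is strongly NP-hard when $\mathcal I$ consists of all windows of one given length $L$, every budget is 1, and each layer has at most two vertices.*

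*Proof.* Take a 3-SAT formula with $n$ variables and $L$ clauses, each on three distinct variables. Arrange the slots in consecutive rows $0,\dots,n+1$ of length $L$, and put $C=2nL+n$. Nominal costs are zero. The exposure in column $x\in\{1,\dots,L\}$ is $C+nx$ in row 0, and $C+n(L-x)$ in row $n+1$. In row $i\in\{1,\dots,n\}$, the schedule chooses the value of variable $i$. The exposure in column $x$ is $C+1$ if this value falsifies a literal of clause $x$, and $C$ otherwise.

By total unimodularity, some worst-case demand is a set of spikes at mutual distances at least $L$. It has at most one spike per row. Put $A=(n+2)C+nL$.

- If some row has no spike, the cost is at most $(n+1)C+2nL+n\le A$.
- If every row has a spike, their columns are nondecreasing. If they are not all equal, the cost is at most $(n+2)C+n(L-1)+n=A$.
- Placing a spike in column $x$ of every row is feasible, and costs $A$ plus the number of false literals in clause $x$.

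Thus $Z^\star\le A+2$ exactly when the formula is satisfiable. ∎

## 5. Conclusion

Robust dispatch with arbitrary budgets on time windows can be approximated within $1+\varepsilon$ in time $N^{O(1/\varepsilon)}$, and this exponent is essentially optimal under ETH. Nested and concave budgets can be handled exactly, while a single sliding window already leads to strong NP-hardness.

The constants in Theorem 2 are large, so Theorem 3 settles approximability but is not a practical method as it stands. Two modeling questions also remain open. The first concerns convex tariffs with budgets outside the scope of Proposition 1. The second concerns separate families of windows for power and heat, for which the two hierarchical partitions need not be compatible.
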